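# A SHARP THRESHOLD FOR GIBBS SAMPLING WITH ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

This paper asks when a large amount of data forces the Gibbs sampler to converge quickly, whatever the prior. We consider smooth identifiable latent variable models with $K$ independent groups, a compact parameter set of fixed dimension, and data generated from the model. The parameter is updated as a whole, or in randomly chosen blocks which are a priori independent. A number $\kappa_*$ is defined from the likelihood and the blocking alone. If $\kappa_*<1$, then for every prior, with high probability, $O(\log K)$ iterations suffice from every starting point. If $\kappa_*>1$, then some prior requires exponentially many. For data augmentation in normal linear models, the threshold is a fraction of missing information equal to $1/2$. We also obtain Rosenthal's order $1+\log K/\log J$ for the two-block sampler with exponential family random effects and arbitrary proper priors, started in a compact set. The likelihood is arbitrary, provided $J$ is large and $J$ observations estimate a random effect at a polynomial rate.

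*Key words and phrases.* Gibbs sampler, data augmentation, hierarchical model, missing information, rate of convergence, Harris recurrence.

## 1. Introduction.

Rosenthal [13] studied the Gibbs sampler for a normal variance component model with conjugate priors, $K$ groups and $J$ observations per group. For large $K$ and $J$, he showed that order $1+\log K/\log J$ iterations suffice from a large set of starting points. He suggested that more general priors should behave similarly. His closing remark predicts good rates for many other Gibbs samplers, on the grounds that plentiful data will overwhelm the conditional distributions.

Later work has confirmed this for regular priors. Bounds for conjugate normal models are given in [19], [11] and [7]. The last two show that the geometric rate tends to 0 when $J$ grows faster than a suitable power of $K$. Ascolani and Zanella [3] allow general likelihoods and prove that the mixing time stays bounded as $K\to\infty$; see [2] for Metropolis updates. They use a warm start, or a start near the maximum likelihood estimate. They also rely on the Bernstein–von Mises theorem, and so on a prior with a continuous positive density. Other general results assume log-concavity [1] or a smooth mean-field drift [8].

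These methods do not reach priors which are discrete, singular, or confined to a nonconvex set. Such priors arise from model selection and from constraints. The data do not wash them out, and the posterior need not be asymptotically normal.

Here we determine when Rosenthal's prediction holds for *all* priors, for smooth identifiable models on a compact parameter set and data generated from the model (Theorem 1). For the two-block sampler, the relevant number is

$$\kappa_*=\sup_{\psi\ne\psi^*}\frac{\text{missing Kullback–Leibler information between }\psi\text{ and }\psi^*}{\text{observed Kullback–Leibler information between }\psi\text{ and }\psi^*}.$$

If $\kappa_*<\lambda<1$, then with high probability the sampler converges from every point in $\log K/\log(1/\lambda)+C$ iterations, where $C$ does not depend on the prior. If $\kappa_*>1$, then a prior on two points can make the time exponential in $K$. There is a corresponding threshold for any fixed number of a priori independent blocks.

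The same method gives Rosenthal's order for exponential family random effects, with no smoothness assumption on the likelihood (Theorem 2). For normal linear models it gives bounds which are explicit in the dimension (Theorem 3).

The proofs rest on an inequality (Lemma 4) which is a sampling counterpart of the ascent property of the EM algorithm [4], in the variational form of Neal and Hinton [9]. It uses no convexity. The value $1/2$ has a precedent in optimization, where projecting onto a nonconvex set costs a factor of 2 in the contraction rate; see [10].

Section 2 defines the sampler and Section 3 states the results. Section 4 contains the main lemma, and Sections 5 and 6 contain the proofs. An Appendix lists the standard facts we use.

## 2. The Gibbs sampler.

Given a parameter $\psi\in\Psi\subseteq\mathbb R^d$, let the pairs $(Y_i,\theta_i)$, $1\le i\le K$, be independent. The $Y_i$ are observed and the $\theta_i$ are not. Let $\Pi$ be the prior for $\psi$ and $\pi$ its posterior given $Y=(Y_1,\dots,Y_K)$. Let $R_\psi$ be the law of $\theta=(\theta_1,\dots,\theta_K)$ given $\psi$ and $Y$.

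We divide $\psi$ into $n\ge1$ blocks, with $\Psi=\Psi_1\times\dots\times\Psi_n$ and $\Pi=\Pi_1\otimes\dots\otimes\Pi_n$. One iteration has two steps:

(i) Draw $\theta$ from $R_\psi$.

(ii) Choose $j\in\{1,\dots,n\}$ uniformly, and redraw $\psi_j$ from its law given $\theta$, $Y$ and the other blocks.

Write $P_j$ for the resulting kernel on $\Psi$ when block $j$ is chosen, and $P=n^{-1}\sum_jP_j$. Each of these kernels preserves $\pi$.

When $n=1$, this is the data augmentation algorithm [17], and $\Pi$ is any probability measure on $\Psi$. When there are no latent variables, it is the usual random scan Gibbs sampler. We count iterations, and assume that the conditional draws are exact.

Let $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, and define

$$\tau(\varepsilon)=\min\Big\{k:\ \sup_{\psi\in\Psi}\|P^k(\psi,\cdot)-\pi\|\le\varepsilon\Big\}.$$

One more application of step (i) gives a pair $(\psi,\theta)$ at the same variation distance from the joint posterior. Our bounds therefore apply to all of the unknowns together.

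Probabilities concerning the data refer to the model itself: a true value $\psi^*$ is drawn from $\Pi$, and $Y$ is generated from $\psi^*$.

## 3. Hierarchical models and main results.

Suppose first that the pairs are identically distributed. Let $Y_i$ have density $q_\psi(y)$, and let $\theta_i$ given $Y_i=y$ have density $r_\psi(\cdot\mid y)$. Each density is assumed positive on a set not depending on $\psi$. Writing KL for relative entropy, set

$$w(\psi,\psi';y)=\mathrm{KL}\big(r_\psi(\cdot\mid y)\,\|\,r_{\psi'}(\cdot\mid y)\big),$$

$$D_{\psi^*}(\psi)=\mathrm{KL}(q_{\psi^*}\|q_\psi),\qquad M_{\psi^*}(\psi,\psi')=E_{\psi^*}\,w(\psi,\psi';Y_1).$$

Thus $D$ is the observed information and $M$ is the missing information. We call the model *regular* if the following conditions hold.

(R1) Each $\Psi_j$ is compact and convex, with nonempty interior.

(R2) The functions $\log q_\psi(y)$ and $w(\psi,\psi';y)$ are twice continuously differentiable in the parameters. Their gradients and Hessians are bounded by $H(y)$, where $\sup_\psi E_\psi H(Y_1)^p<\infty$ for some $p>2d$.

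(R3) There are $c_0,C_0>0$ such that $c_0|\psi-\psi^*|^2\le D_{\psi^*}(\psi)\le C_0|\psi-\psi^*|^2$ for all $\psi,\psi^*$.

Let $\psi^{[j]}$ denote $\psi$ with its $j$th block replaced by $\psi^*_j$. Define

$$\kappa_*=\sup_{\psi\ne\psi^*}\ \min_{j:\,\psi_j\ne\psi_j^*}\ \frac{D_{\psi^*}(\psi^{[j]})+M_{\psi^*}(\psi,\psi^{[j]})}{D_{\psi^*}(\psi)}.$$

For $n=1$ this reduces to $\sup M_{\psi^*}(\psi,\psi^*)/D_{\psi^*}(\psi)$.

**THEOREM 1.** *Consider a regular model, and let $0<\varepsilon<1$.*

*(a) If $\kappa_*<1$, there are $\lambda\in(0,1)$ and $C<\infty$ such that, for every $K$ and every prior $\Pi_1\otimes\dots\otimes\Pi_n$, with probability at least $1-\varepsilon$,*

$$\tau(\varepsilon)\le\frac{\log K}{\log(1/\lambda)}+C.$$

*Here $\lambda$ depends only on the model and its blocks, and $C$ depends only on these, $\lambda$ and $\varepsilon$. If $n=1$, any $\lambda\in(\kappa_*,1)$ may be used.*

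*(b) If $\kappa_*>1$, there are $c>0$ and a fixed prior, with each $\Pi_j$ supported on at most two points, such that for all large $K$ we have $\tau(\varepsilon)\ge e^{cK}$ with probability at least $1-\varepsilon$.*

REMARKS.

1. Let $n=1$, and let $(Y_i,\theta_i)$ be normal with known covariance and mean linear in $\psi$. Let $I_o$ and $I_c$ be the observed and complete information matrices. Then $\kappa_*$ is the largest eigenvalue of $I_o^{-1}(I_c-I_o)$. Equivalently, $\kappa_*=\rho/(1-\rho)$, where $\rho$ is the fraction of missing information of [4]. The threshold is therefore $\rho=1/2$. With a flat prior the sampler converges at rate $\rho$, and nothing special happens at $1/2$; see [12].

2. Take $\theta_i\sim N(\mu,\sigma_\theta^2)$ and $Y_{ij}\sim N(\theta_i,\sigma_e^2)$, $1\le j\le J$, with known variances. Then $\kappa_*=\sigma_e^2/(J\sigma_\theta^2)$. Using $\theta_i-\mu$ as the latent variable gives the reciprocal. So the familiar choice between the two parametrizations [5] becomes, for the worst prior, a choice between logarithmic and exponential time.

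3. Now let $(\mu,\sigma_\theta^2,\sigma_e^2)$ range over a compact box in $\mathbb R\times(0,\infty)^2$. At the end of Section 5 we check that $\kappa_*\le C/J$ when these are updated together. When they are updated separately, $\kappa_*<1$ for all large $J$.

4. Suppose there are no latent variables, the blocks are single coordinates, and $Y_i\sim N(\psi,Q^{-1})$, where $Q$ is scaled to have unit diagonal. With $u=\psi-\psi^*$,
$$D_{\psi^*}(\psi)-D_{\psi^*}(\psi^{[j]})=u_j(Qu)_j-u_j^2/2.$$
These numbers sum to $u^TQu-|u|^2/2$. Hence $\kappa_*<1$ if the smallest eigenvalue of $Q$ exceeds $1/2$. If it is below $1/2$, taking $u$ along its eigenvector gives $\kappa_*>1$.

5. The assumption $\psi^*\sim\Pi$ enters part (a) only through the ratios $G_j$ of Section 5. These are bounded in $K$ if $\psi_j^*$ is an atom of a fixed $\Pi_j$. They are also bounded if $\psi^*_j$ is an interior point and $\Pi_j$ has a continuous positive density. In these cases the bound holds for fixed $\psi^*$ as well, with $C$ depending on $\psi^*$ and the prior.

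6. We do not treat $\kappa_*=1$. Nor do we treat a fixed cyclic order of several parameter blocks, which is the order used in [13].

We next let the data per group grow. Let the $\theta_i$ be independent with density $\exp(\psi\cdot T(\theta)-\Lambda(\psi))$, a minimal exponential family. Let $\mathcal N\subseteq\mathbb R^d$ be the interior of its natural parameter space. Given $\theta_i$, let $Y_i$ have an *arbitrary* density $f_i(\cdot\mid\theta_i)$ not involving $\psi$. Fix $\psi^\circ\in\mathcal N$, and let $m>0$ satisfy

$$\frac1K\sum_{i=1}^KE_{\psi^\circ}\big|T(\theta_i)-E_{\psi^\circ}(T(\theta_i)\mid Y_i)\big|^2\le m.$$

**THEOREM 2.** *Let $n=1$ and $0<\varepsilon<1$.*

*(a) Let $\Psi\subset\mathcal N$ be compact and convex, with nonempty interior, and let it contain $\psi^\circ$. There are $c,C>0$, depending only on the family, $\Psi$ and $\varepsilon$, with the following property. For every $K$, all likelihoods $f_i$ and every prior on $\Psi$, with probability at least $1-\varepsilon$,*

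$$\sup_{\psi\in\Psi}\|P^k(\psi,\cdot)-\pi\|\le K\,(Cm^c)^k\qquad\text{for all }k\ge1.$$

*(b) Let $\Pi$ be any probability measure on $\mathcal N$, and let $\Psi_0\subset\mathcal N$ be compact. There are $m_0,K_0,C>0$, not depending on $K$ or the likelihoods, with the following property. If $m\le m_0$ and $K\ge K_0$, then with probability at least $1-\varepsilon$,*

$$\sup_{\psi\in\Psi_0}\|P^k(\psi,\cdot)-\pi\|\le\varepsilon\qquad\text{for all }k\ge C\Big(1+\frac{\log K}{\log(1/m)}\Big).$$

If $J$ observations per group give $m=O(J^{-\alpha})$ for some $\alpha>0$, we obtain the order $1+\log K/\log J$ for large $J$. Examples are normal random effects with normal, logistic or Poisson observations. To see this, estimate $\theta_i$ by maximum likelihood, truncated at $\pm\frac14\log J$. In part (a), the geometric rate tends to 0 with $m$ uniformly in $K$, so no relation between $J$ and $K$ is needed.

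Finally we consider the dimension $d$. Let $n=1$ and $\Psi=\mathbb R^d$. Let $(Y,\theta)$ be jointly normal, with known nonsingular covariance and mean linear in $\psi$. This covers linear mixed models with known variances and any design. Let $I_o$, assumed nonsingular, and $I_c$ now refer to the whole sample, and define $\kappa_*>0$ as in Remark 1. Let $\hat\psi$ be the maximum likelihood estimate, and put $z(\psi)=|I_o^{1/2}(\psi-\hat\psi)|$.

**THEOREM 3.** *Let $0<\varepsilon<1$. For every prior on $\mathbb R^d$, each of (a) and (b) holds with probability at least $1-\varepsilon$, simultaneously for all $\psi$ and $k$.*

*(a) If $\kappa_*<\kappa<1$, then $\|P^k(\psi,\cdot)-\pi\|\le\varepsilon$ whenever*
$$k\ge\frac{\log(1+z(\psi)^2)}{\log(1/\kappa)}+e^{Cd},$$
*where $C$ depends only on $\kappa_*$, $\kappa$ and $\varepsilon$.*

*(b) $\|P^k(\psi,\cdot)-\pi\|\le(2+z(\psi)^2+d/\varepsilon)\,(32\kappa_*d/\varepsilon)^{k/2}$.*

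*Moreover, the exponential term in (a) is necessary:*

*(c) For each $\kappa_*>0$ there are $c>0$, and models and priors on $\mathbb R^d$ with this $\kappa_*$, such that $E\int\|P^k(\psi,\cdot)-\pi\|\,\pi(d\psi)\to1$ as $d\to\infty$, uniformly in $k\le e^{cd}$.*

In particular, when $\kappa_*$ is of order $1/J$, part (b) gives fast convergence for every prior once $J$ is a large multiple of $d$.

## 4. The main lemma.

In this section the data are fixed, and $P$ is a general two-block sampler. Let $\pi$ be a probability measure, and let the laws $R_\psi$ have densities $r_\psi$ which are positive on a common set. Put $\bar r=\int r_\psi\,\pi(d\psi)$. Then

$$P(\psi,d\psi')=\Big(\int\frac{r_\psi r_{\psi'}}{\bar r}\Big)\pi(d\psi').$$

Let $W(\psi,\psi')=\mathrm{KL}(R_\psi\|R_{\psi'})$.

**LEMMA 4.** *For every $\psi$ and every probability measure $\nu$,*

$$\mathrm{KL}(P(\psi,\cdot)\|\pi)\le\mathrm{KL}(\nu\|\pi)+\int W(\psi,\psi')\,\nu(d\psi'),\tag{1}$$

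$$P(\psi,d\psi')\ge e^{-W(\psi,\psi')}\,\pi(d\psi').\tag{2}$$

PROOF. Let $\bar R$ have density $\bar r$. Drawing the parameter given $\theta$ maps $R_\psi$ to $P(\psi,\cdot)$, and maps $\bar R$ to $\pi$. By data processing, the left side of (1) is at most $\mathrm{KL}(R_\psi\|\bar R)$.

Now $R_\psi$ and $\bar R$ are the $\theta$-marginals of $\nu(d\psi')R_\psi(d\theta)$ and $\pi(d\psi')R_{\psi'}(d\theta)$. By the chain rule, the relative entropy of these joint laws is the right side of (1). A second use of data processing proves (1).

For (2), the Cauchy–Schwarz and Jensen inequalities give

$$\int\frac{r_\psi r_{\psi'}}{\bar r}\ge\Big(\int r_\psi\sqrt{r_{\psi'}/r_\psi}\Big)^2\ge e^{-W(\psi,\psi')}.\qquad\square$$

Taking $\nu=\pi$ produces a drift function and an overlap bound together. Define

$$V(\psi)=\int W(\psi,\psi')\,\pi(d\psi').$$

**LEMMA 5.** *Suppose that $V$ is finite and that $\int e^{V/\kappa}d\pi\le e^A$, where $0<\kappa<1$ and $A\ge1$. Put $b=\kappa A/(1-\kappa)$.*

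*(a) If $\kappa^lV(\psi)\le b$, then $\|P^{l+k}(\psi,\cdot)-\pi\|\le2\big(1-\tfrac14(1-\kappa)e^{-4b}\big)^k$.*

*(b) For every $\psi$, $\|P^k(\psi,\cdot)-\pi\|\le(2+V(\psi)/\kappa)(4\kappa A)^{k/2}$.*

PROOF. By (1), $\mathrm{KL}(P(\psi,\cdot)\|\pi)\le V(\psi)$. The entropy inequality (A1) of the Appendix then gives

$$PV\le\kappa V+\kappa A,\qquad\pi(V)\le\kappa A.$$

For two points $\psi,\psi'$, put $s=V(\psi)+V(\psi')$. By (2) and Jensen's inequality,

$$1-\|P(\psi,\cdot)-P(\psi',\cdot)\|\ge\int e^{-W(\psi,\cdot)-W(\psi',\cdot)}d\pi\ge e^{-s}.$$

We now use the weighted distance of Hairer and Mattingly [6]. Suppose a bounded function $f$ satisfies $|f(\psi)-f(\psi')|\le1+\beta s$ for all pairs. A maximal coupling gives

$$|Pf(\psi)-Pf(\psi')|\le1-e^{-s}+\beta(\kappa s+2\kappa A).\tag{3}$$

Suppose the right side is at most $\gamma(1+\beta s)$ for every $s\ge0$. Starting from an indicator function, iterating, and integrating $\psi'$ against $\pi$, we obtain

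$$\|P^k(\psi,\cdot)-\pi\|\le\gamma^k\big(1+\beta V(\psi)+\beta\kappa A\big).\tag{4}$$

For (a), take $\delta=e^{-4b}$, $\beta=\delta/(4b)$ and $\gamma=1-(1-\kappa)\delta/4$. If $s\le4b$, the right side of (3) is at most $1-\delta/2+\kappa\beta s$. If $s>4b$, it is at most $1+\beta s-(1-\kappa)\beta s/2$, and $\beta s/(1+\beta s)\ge\delta/2$. In both cases it is at most $\gamma(1+\beta s)$. Integrate (4) against $P^l(\psi,\cdot)$, using $P^lV(\psi)\le2b$ and $3\beta b\le1$.

For (b), let $\delta=\sqrt{\kappa A}$. We may assume $\delta\le1/2$, so that $\kappa\le\delta$. With $\beta=1/\delta$, the right side of (3) is at most $(\delta+\kappa)\beta s+2\delta$. Hence (4) holds with $\gamma=2\delta$, and (b) follows. $\square$

REMARK. Lemma 5 bounds the convergence time by a single posterior integral. It is a Gibbs sampling analog of Wang's criterion [18], which deduces a logarithmic Sobolev inequality from a curvature bound and exponential integrability of the squared distance. It may also be compared with the square integrability condition of Schervish and Carlin [15], which gives geometric convergence without an explicit rate.

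## 5. The proof of Theorem 1.

We begin with part (a). As in [13], we show that the chain reaches a small neighborhood on which the transition laws overlap. Two technical lemmas (Lemmas 8 and 9) are postponed to the end.

We drop the subscript $\psi^*$ from $D$ and $M$, and put

$$x(\psi)=\sqrt K\,|\psi-\psi^*|,\qquad U(\psi)=KD(\psi),\qquad\ell(\psi)=\sum_i\log\frac{q_\psi(Y_i)}{q_{\psi^*}(Y_i)}.$$

Then $c_0x^2\le U\le C_0x^2$, and $W(\psi,\psi')=\sum_iw(\psi,\psi';Y_i)$.

By (R3), the gradient of $D$ vanishes at $\psi^*$. The gradient of $M$ vanishes on the diagonal, since $M\ge0$ and $M(\psi,\psi)=0$. So (R2) gives

$$|\nabla D(\psi)|\le C|\psi-\psi^*|,\qquad|\nabla M(\psi,\psi')|\le C|\psi-\psi'|.\tag{5}$$

Partition the Euclidean space containing $\Psi_j$ into a grid of cubes of diameter $K^{-1/2}$. Let $B(t)$ be the cube containing $t$, and let $B_j^*=B(\psi_j^*)$. Define

$$\omega(t,t')=(1+\sqrt K|t-t'|)^{-d-1},\qquad G_j=\frac{\int\omega(t,\psi_j^*)\,\Pi_j(dt)}{\Pi_j(B_j^*)}.$$

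From now on, $L$ denotes a finite constant which may change from line to line. It depends on the model, $\varepsilon$ and $\lambda$, but never on $K$, the prior or $\psi^*$. By Lemmas 8 and 9 and Markov's inequality, there is an event of probability at least $1-\varepsilon$ on which, for all $j$, $\psi$ and $\psi'$,

$$G_j\le L,\qquad|\ell+U|\le Lx,\qquad W(\psi,\psi')\le KM(\psi,\psi')+L\sqrt K|\psi-\psi'|.\tag{6}$$

We work on this event.

The function $U$ alone need not decrease, because the chain may give up likelihood in order to leave a cube of tiny prior mass. We therefore set

$$h_j(t)=\log\frac{\Pi_j(B_j^*)}{\Pi_j(B(t))},\qquad F(\psi)=U(\psi)+\sum_jh_j(\psi_j),$$

and regard $h_j$ also as a function of $\psi$. The set $\{F<\infty\}$ is absorbing and has $\pi$-measure 1.

Restricting the integral in $G_j$ to $B(\psi_j)$ gives $G_j\ge(2+x)^{-d-1}e^{-h_j}$. Therefore

$$h_j\ge-L(1+x),\qquad F\ge\tfrac12c_0x^2-L.\tag{7}$$

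**LEMMA 6.** *We have $P_jh_j\le LK$ on all of $\Psi$. If $\kappa_*<1$, then $PF\le\lambda F+L$ on $\{F<\infty\}$, with $\lambda$ as in Theorem 1.*

PROOF. Fix $\psi$ and $j$. Write $\psi^t$ for $\psi$ with block $j$ replaced by $t$. With the other blocks held fixed, $P_j$ is a two-block sampler whose target is proportional to $e^{\ell(\psi^t)}\Pi_j(dt)$.

Let $\mu$ be the law of the new block. Choose $t$ with $\Pi_j(B(t))>0$, and apply (1) with $\nu=\Pi_j(\cdot\mid B(t))$. The normalizing constant of the target cancels, leaving

$$\mathrm{KL}(\mu\|\Pi_j)-P_j\ell(\psi)\le-\log\Pi_j(B(t))+\sup_{t'\in B(t)\cap\Psi_j}\big[W(\psi,\psi^{t'})-\ell(\psi^{t'})\big].$$

Next apply (A1) to the function $\log\omega(\cdot,\psi_j^*)-\log\Pi_j(B(\cdot))$. By Lemma 8 and $\log(1+x)\le x$,

$$\mathrm{KL}(\mu\|\Pi_j)+\log\Pi_j(B_j^*)\ge P_jh_j(\psi)-(d+1)P_jx(\psi)-L.$$

We use only the choices $t=\psi_j^*$ and $t=\psi_j$. For both, $x(\psi^t)$ and $\sqrt K|\psi-\psi^t|$ are at most $x=x(\psi)$. By (5) and (6), the supremum above is at most $U(\psi^t)+KM(\psi,\psi^t)+L(1+x)$. Combining these estimates gives

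$$P_j(U+h_j)(\psi)\le U(\psi^t)+KM(\psi,\psi^t)+h_j(t)+L(1+x+P_jx).\tag{8}$$

Take $t=\psi_j^*$, which is allowed for every $\psi$. Then $h_j(t)=0$, and the first two terms on the right are at most $Cx^2$. By (7),

$$(P_jx)^2\le P_j(x^2)\le L(1+x^2+P_jx).$$

Hence $P_jx\le L(1+x)$, and the last term of (8) is at most $L(1+x)$. It also follows that $P_jh_j\le L(1+x^2)\le LK$.

Now let $F(\psi)<\infty$, and put

$$g_j=U(\psi)-U(\psi^{[j]})-KM(\psi,\psi^{[j]}).$$

The two choices of $t$ in (8) give

$$P_jF\le F-\max(0,\,g_j+h_j)+L(1+x).$$

Writing $\Gamma=\max_j(g_j+h_j)$, we conclude that $PF\le F-\Gamma/n+L(1+x)$.

The definition of $\kappa_*$ says that $\max_jg_j\ge(1-\kappa_*)U$. So, by (7),

$$(1-\kappa_*)U\le\Gamma+L(1+x).$$

By (R3) and (5), every $g_j\ge-C_1U$, where $C_1$ depends only on the model. Hence $h_j\le\Gamma+C_1U$ for every $j$, and

$$F\le(1+nC_1)U+n\Gamma\le C_2\Gamma+L(1+x),\qquad C_2=n+\frac{1+nC_1}{1-\kappa_*}.$$

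This proves $PF\le\lambda_0F+L(1+x)$, with $\lambda_0=1-1/(nC_2)$.

If $n=1$, then (8) and (7) give directly

$$PF\le\kappa_*U+L(1+x)\le\kappa_*F+L(1+x),$$

so we may take $\lambda_0=\kappa_*$.

In either case, choose $\lambda\in(\lambda_0,1)$. By (7), $L(1+x)$ is at most $(\lambda-\lambda_0)F$ plus a constant. $\square$

**LEMMA 7.** *Let $Q_*=\bigotimes_j\Pi_j(\cdot\mid B_j^*)$. For each $v<\infty$ there is $\delta_v>0$, not depending on $K$, the prior or $\psi^*$, such that $P^n(\psi,\cdot)\ge\delta_vQ_*$ whenever $x(\psi)\le v$.*

PROOF. By (6), $e^\ell\le e^{-c_0x^2+Lx}\le L(1+x)^{-d-1}$. Hence, for every $\psi$,

$$\int e^{\ell(\psi^t)}\,\Pi_j(dt)\le L\int\omega(t,\psi_j^*)\,\Pi_j(dt)\le L\,\Pi_j(B_j^*).$$

Suppose $x(\psi)\le v+n$ and $t\in B_j^*\cap\Psi_j$. By (5) and (6), $\ell(\psi^t)-W(\psi,\psi^t)$ is bounded below by a constant depending on $v$. By (2), the law of the new block under $P_j$ dominates a fixed positive multiple of $\Pi_j(\cdot\mid B_j^*)$.

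Each such replacement increases $x$ by at most 1. The blocks are chosen in the order $1,\dots,n$ with probability $n^{-n}$, and the lemma follows. $\square$

PROOF OF THEOREM 1(a). By (7), we may add a constant to $F$ to obtain $\tilde F\ge c_0x^2/2$. Lemmas 6 and 7 verify the hypotheses of Harris' theorem (A2) for $P^n$ and $\tilde F$ on $\{F<\infty\}$. So

$$\|P^k(\psi,\cdot)-\pi\|\le L\gamma^k(1+\tilde F(\psi)),\tag{9}$$

where $\gamma<1$ does not depend on $K$ or the prior.

Start at any point of $\Psi$. Choose $k_0=k_0(n,\varepsilon)$ so that, with probability at least $1-\varepsilon/2$, every block is chosen during the first $k_0$ iterations. Condition on any such sequence of choices. We have $U\le LK$, and by Lemma 6 each $h_j$ has mean at most $LK$ after its last update. Thus $\tilde F$ has mean at most $LK$ at time $k_0$.

After $\lceil\log K/\log(1/\lambda)\rceil$ further iterations, its mean is at most $L$, again by Lemma 6. By (9), a bounded number of additional iterations brings the conditional law within $\varepsilon/2$ of $\pi$. $\square$

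PROOF OF THEOREM 1(b). Since $\kappa_*>1$, there are $\psi\ne\psi^*$ such that, whenever $\psi_j\ne\psi_j^*$,

$$\Delta_j:=D(\psi)-D(\psi^{[j]})<M(\psi,\psi^{[j]})=:M_j.$$

Choose $\delta>0$ with $3\delta\le M_j-\Delta_j$ for all these $j$. Let $\Pi_j$ put mass $\varepsilon/(2n)$ at $\psi_j$ and the rest at $\psi_j^*$. The true value is then $\psi^*$ with probability at least $1-\varepsilon/2$, and we condition on this.

By the law of large numbers, $\pi(\{\psi\})\to0$ in probability. Likewise, the event $\mathcal E$ that $\ell(\psi^{[j]})-\ell(\psi)\le K(\Delta_j+\delta)$ for all these $j$ has probability tending to 1.

Let $e_j$ be the probability, given $Y$, that $P_j$ leaves $\psi$. It is 0 if $\psi_j=\psi_j^*$. Otherwise put

$$X_i=\log\frac{r_\psi(\theta_i\mid Y_i)}{r_{\psi^{[j]}}(\theta_i\mid Y_i)},\qquad Y_i\sim q_{\psi^*},\quad\theta_i\sim r_\psi(\cdot\mid Y_i).$$

The $X_i$ are independent, with $EX_i=M_j$ and $Ee^{-X_i}=1$. As $s\downarrow0$, $(Ee^{-sX_1}-1)/s$ decreases to $-M_j$. So $Ee^{-sX_1}\le e^{-s(M_j-\delta)}$ for some $s\in(0,1)$.

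Given $\theta$, the odds of moving are at most $C\exp(\ell(\psi^{[j]})-\ell(\psi)-\sum_iX_i)$. Since $\min(1,y)\le y^s$,

$$E(e_j1_{\mathcal E})\le Ce^{sK(\Delta_j+\delta)}e^{-sK(M_j-\delta)}\le Ce^{-s\delta K}.$$

By Markov's inequality, there is $c>0$ such that $\max_je_j\le e^{-2cK}$ with probability tending to 1. On that event, for $k\le e^{cK}$,

$$\|P^k(\psi,\cdot)-\pi\|\ge1-e^{-cK}-\pi(\{\psi\}),$$

and the right side tends to 1 in probability. $\square$

We now supply the two postponed lemmas. The first is the only fact about priors that we need.

**LEMMA 8.** *There is $C_d<\infty$ such that, for every $\Pi_j$, $K$ and $t'$,*

$$\int\frac{\omega(t,t')}{\Pi_j(B(t))}\,\Pi_j(dt)\le C_d.$$

*Consequently $EG_j\le C_d$ when $\psi_j^*\sim\Pi_j$.*

PROOF. The integral is at most the sum, over all cubes $B$, of $\sup_{t\in B}\omega(t,t')$. After rescaling by $\sqrt K$, this is a lattice sum in dimension at most $d$, with terms decaying like the power $-d-1$. It is therefore bounded uniformly. For the second claim, integrate over $t'\sim\Pi_j$ and use the symmetry of $\omega$. $\square$

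**LEMMA 9.** *Let $S=K^{-1/2}\big(\sup|\nabla(\ell+U)|+\sup|\nabla(W-KM)|\big)$. Then $E_{\psi^*}S^p$ is bounded uniformly in $K$ and $\psi^*$.*

PROOF. At each parameter value, the first and second derivatives of $\ell+U$ and of $W-KM$ are sums of $K$ independent centered variables. By (R2) and the Marcinkiewicz–Zygmund inequality, their $p$th moments are at most $CK^{p/2}$. Integrate over $\Psi$ or $\Psi\times\Psi$, and apply Morrey's inequality (A3) to the gradients, using $p>2d$. $\square$

Since $\ell+U$ vanishes at $\psi^*$ and $W-KM$ vanishes on the diagonal, Lemma 9 yields the last two bounds in (6).

REMARK (*the variance component model*). We verify Remark 3 of Section 3. Write $u=\sigma_\theta^2$, $s=\sigma_e^2$ and $t=u+s/J$, with $J\ge2$. Let $\Delta$ denote differences from the true values, and put

$$N=(\Delta\mu)^2+(\Delta u)^2+J(\Delta s)^2.$$

The constants $c$ and $C$ below depend only on the box. With $\phi(y)=\frac12(y-1-\log y)$,

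$$D=\frac{(\Delta\mu)^2}{2t}+\phi(t^*/t)+(J-1)\phi(s^*/s).$$

So $cN\le D\le CN$. The model is regular, with $H$ quadratic in $y$.

Given the data, $\theta_i$ is normal with mean $\bar Y_i+\beta(\mu-\bar Y_i)$ and variance $u\beta$, where $\beta=s/(Ju+s)$. The gradient of the mean is $O((1+|\bar Y_i|)/J)$, and the variance is of order $1/J$. The log variance has derivative $O(1)$ in $s$ and $O(1/J)$ in $u$. Hence $M(\psi,\psi')\le CN/J$ whenever $\psi'$ is obtained by setting some coordinates of $\psi$ to their true values. For $n=1$, this gives $\kappa_*\le C/J$.

For $n=3$, correcting $\mu$, $u$ or $s$ lowers $D$ by at least

$$c(\Delta\mu)^2,\qquad c(\Delta u)^2-C(\Delta\mu)^2-CN/J,\qquad cJ(\Delta s)^2-CN/J,$$

respectively. A fixed weighted average of these is at least $c'N-CN/J$, with $c'>0$. Thus $\kappa_*<1$ for all large $J$.

## 6. The proofs of Theorems 2 and 3.

Both proofs check the hypothesis of Lemma 5. In the setting of Theorem 2, define

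$$\Lambda_i(\psi)=\log\int e^{\psi\cdot T(\theta)}f_i(Y_i\mid\theta),$$

where the integral is against the base measure of the family. Almost surely, $\Lambda_i$ is finite at the vertices of a polytope in $\mathcal N$ whose interior contains $\Psi$. It is then finite and smooth near $\Psi$. Its derivatives are the cumulants of $T(\theta_i)$ given $\psi$ and $Y_i$.

**LEMMA 10.** *There are $c,C>0$, depending only on the family and $\Psi$, such that for every $\psi^*\in\Psi$,*

$$E_{\psi^*}\frac1K\sum_i\sup_\Psi\|\nabla^2\Lambda_i\|\le Cm^{2c}.$$

PROOF. For $q'>1$ close to 1, the points $\psi'+q'(\psi-\psi')$ with $\psi,\psi'\in\Psi$ lie in a compact subset of $\mathcal N$. The likelihood ratios of the family then have bounded $q'$th moments. Let $q$ be the conjugate exponent. By Hölder's inequality, for every nonnegative function $Z$ of $(\theta_i,Y_i)$,

$$E_\psi Z\le C(E_{\psi'}Z^q)^{1/q}.\tag{10}$$

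Let $Z_i=|T(\theta_i)-E_{\psi^\circ}(T(\theta_i)\mid Y_i)|$ and $m_i=E_{\psi^\circ}Z_i^2$. By Jensen's inequality, each moment of $Z_i$ under $\psi^\circ$ is bounded independently of $f_i$. The Cauchy–Schwarz inequality then gives $E_{\psi^\circ}Z_i^a\le C_am_i^{1/2}$ for every $a\ge1$.

Second and third cumulants are central moments. So $\|\nabla^l\Lambda_i(\psi)\|\le C\,E_\psi(Z_i^l\mid Y_i)$ for $l=2,3$. Take $p=2d$. Using (10), then Jensen's inequality, then (10) again,

$$E_{\psi^*}\|\nabla^l\Lambda_i(\psi)\|^p\le C\big(E_\psi Z_i^{lpq}\big)^{1/q}\le C\big(E_{\psi^\circ}Z_i^{lpq^2}\big)^{1/q^2}\le Cm_i^{1/(2q^2)}.$$

By Morrey's inequality (A3), $E_{\psi^*}\sup_\Psi\|\nabla^2\Lambda_i\|\le Cm_i^{2c}$, where $2c=1/(2pq^2)$. Average over $i$, using concavity. $\square$

PROOF OF THEOREM 2(a). Choose $c_0,C_0>0$ with $c_0I\preceq\nabla^2\Lambda\preceq C_0I$ on $\Psi$. Define $x$ and $G_1$ as in Section 5. The log likelihood ratio is

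$$\ell(\psi)=\sum_i\big(\Lambda_i(\psi)-\Lambda_i(\psi^*)\big)-K\big(\Lambda(\psi)-\Lambda(\psi^*)\big).$$

Its gradient at $\psi^*$ is a sum of independent centered vectors, and $E_{\psi^*}|\nabla\ell(\psi^*)|^2\le KdC_0$. By Lemmas 8 and 10, with probability at least $1-\varepsilon$,

$$G_1\le L,\qquad|\nabla\ell(\psi^*)|\le L\sqrt K,\qquad\frac1K\sum_i\sup_\Psi\|\nabla^2\Lambda_i\|\le\eta:=Lm^{2c}.\tag{11}$$

Here $L$ depends only on the family, $\Psi$ and $\varepsilon$.

Put $c_1=c_0/8$. If $\eta\ge c_1$, the claimed bound exceeds 1 once $C$ is large, so assume $\eta<c_1$. Taylor's theorem gives

$$-Lx-\tfrac12C_0x^2\le\ell\le Lx-2c_1x^2.$$

Restricting the normalizing integral of $\pi$ to $B_1^*$, we obtain

$$\int e^{c_1x^2}d\pi\le e^{L+C_0/2}\,G_1\,\sup_{y\ge0}(1+y)^{d+1}e^{Ly-c_1y^2}\le e^{A_1}$$

for a constant $A_1\ge1$. In particular $c_1\pi(x^2)\le A_1$.

The function $W(\psi,\psi')$ is the Bregman divergence of $\sum_i\Lambda_i$. Hence

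$$W(\psi,\psi')\le\tfrac12K\eta|\psi-\psi'|^2\le\eta\big(x(\psi)^2+x(\psi')^2\big).$$

With $\kappa=\eta/c_1$, this gives $V/\kappa\le c_1x^2+A_1\le LK$. So Lemma 5(b) applies with $A=2A_1$. It bounds the variation distance by $(2+LK)(8A_1\eta/c_1)^{k/2}$, which is at most $K(Cm^c)^k$ for $k\ge1$. $\square$

PROOF OF THEOREM 2(b). Choose $r>0$ and a compact convex $\Psi\subset\mathcal N$, containing $\Psi_0$ and $\psi^\circ$, such that

$$\Pi\{\psi:\text{the closed ball of radius }r\text{ about }\psi\text{ lies in }\Psi\}\ge1-\varepsilon^2/9.$$

Given $\psi^*\in\Psi$, the data come from the model with prior $\Pi(\cdot\mid\Psi)$. Also $E\pi(\Psi^c)=\Pi(\Psi^c)$. So, with probability at least $1-\varepsilon$, all of the following hold:

- the ball of radius $r$ about $\psi^*$ lies in $\Psi$;
- $\pi(\Psi^c)\le\varepsilon/3$;
- (11) holds for the restricted prior, with the constants corresponding to $\varepsilon/3$.

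We bound the chance of leaving $\Psi$ in one step. Let $\psi\in\Psi$, $\theta\sim R_\psi$ and $\bar T=K^{-1}\sum_iT(\theta_i)$. By (11), the mean of $\bar T$ is within $\eta\operatorname{diam}\Psi+L/\sqrt K$ of $\nabla\Lambda(\psi^*)$, and its covariance has trace at most $d\eta/K$. For small $m$ and large $K$, Chebyshev's inequality gives

$$|\bar T-\nabla\Lambda(\psi^*)|\le c_0r/4$$

except with probability $L/K$.

When this holds, consider the concave function

$$\varphi(\psi')=(\psi'-\psi^*)\cdot\bar T-\Lambda(\psi')+\Lambda(\psi^*).$$

It vanishes at $\psi^*$ and is at most $-c_0r^2/4$ on the sphere of radius $r$ about $\psi^*$. By concavity, the same bound holds outside the sphere. On $B_1^*$ we have $K\varphi\ge-L\sqrt K$. Moreover, $G_1\le L$ implies $\Pi(B_1^*)\ge K^{-(d+1)/2}/L$.

The next state has law proportional to $e^{K\varphi}d\Pi$. It therefore lies outside $\Psi$ with probability at most

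$$LK^{(d+1)/2}\exp\big(L\sqrt K-c_0r^2K/4\big).$$

In all, the chance of leaving $\Psi$ is at most $L/K$ per step.

Until it leaves $\Psi$, the chain can be coupled to agree with the sampler for the restricted prior. By part (a),

$$\sup_{\psi\in\Psi_0}\|P^k(\psi,\cdot)-\pi\|\le K(Cm^c)^k+Lk/K+\varepsilon/3.$$

Take $m_0\le1/2$ so small that $Cm^c\le m^{c/2}$ for $m\le m_0$, and let

$$k=\Big\lceil\frac{2\log(3K/\varepsilon)}{c\log(1/m)}\Big\rceil.$$

The first term is then at most $\varepsilon/3$. Since $k=O(\log K)$, so is the second for $K\ge K_0$. The distance is nonincreasing in $k$, which completes the proof. $\square$

PROOF OF THEOREM 3. The conditional law of $\theta$ is normal, with fixed covariance and with mean affine in $(\psi,Y)$. So $W$ does not depend on $Y$, and the chain rule gives

$$W(\psi,\psi')=\tfrac12(\psi-\psi')^T(I_c-I_o)(\psi-\psi')\le\tfrac12\kappa_*\big(z(\psi)+z(\psi')\big)^2.$$

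In particular, $V\le\kappa_*(z^2+\pi(z^2))$.

Let $\kappa_*<\kappa<1$ and $\alpha=\sqrt{\kappa_*/\kappa}$. From $(z+z')^2\le z^2/\alpha+z'^2/(1-\alpha)$, we get

$$\frac V\kappa\le\frac{\alpha z^2}2+\frac{\alpha^2\pi(z^2)}{2(1-\alpha)}.$$

A posterior draw together with $Y$ has the same law as $(\psi^*,Y)$. Also, $z(\psi^*)^2$ is $\chi^2_d$ whatever the prior. Thus $E\pi(z^2)=d$ and $E\pi(e^{\alpha z^2/2})=(1-\alpha)^{-d/2}$. By Jensen's inequality,

$$E\log\int e^{V/\kappa}d\pi\le-\frac d2\log(1-\alpha)+\frac{\alpha^2d}{2(1-\alpha)}\le\frac{\alpha d}{1-\alpha}.$$

The logarithm on the left is nonnegative. So, with probability at least $1-\varepsilon$, we have $\pi(z^2)\le2d/\varepsilon$, and Lemma 5 applies with

$$A=\max\Big(1,\ \frac{2\alpha d}{(1-\alpha)\varepsilon}\Big).$$

Part (a) now follows from Lemma 5(a), since $\kappa\le b=O(d)$. Part (b) is trivial unless $\kappa_*<1/4$. In that case it follows from Lemma 5(b), with $\kappa=4\kappa_*$ and $A=2d/\varepsilon$.

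For (c), take

$$\theta\sim N\Big(\psi,\frac{I}{1+\kappa_*}\Big),\qquad Y\sim N\Big(\theta,\frac{\kappa_*I}{1+\kappa_*}\Big),$$

so that $I_o=I$ and $I_c=(1+\kappa_*)I$. Under the constraint $|\psi|^2\le d$, the channels from $\psi$ to $Y$ and from $\psi$ to $\theta$ have capacities $\frac12\log2$ and $\frac12\log(2+\kappa_*)$. Choose a rate strictly between these.

By (A4), there is a code of this rate which can be decoded from $\theta$ with error probability at most $e^{-2cd}$, for some $c>0$ and all large $d$. Let $\Pi$ be uniform on this code. The rate exceeds the capacity of the channel to $Y$, so (A4) also gives $E\max_\psi\pi(\{\psi\})\to0$.

Start the chain from $\pi$, and average over $Y$. Each of two successive states, paired with the intervening $\theta$, has the law of $(\psi^*,\theta)$. Both states therefore equal the decoded word, except with probability at most $2e^{-2cd}$. Hence

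$$E\int\|P^k(\psi,\cdot)-\pi\|\,\pi(d\psi)\ge1-2ke^{-2cd}-E\max_\psi\pi(\{\psi\}),$$

which tends to 1 uniformly in $k\le e^{cd}$. $\square$

## APPENDIX

**Standard facts.** Besides the chain rule and the data processing inequality for relative entropy, we have used the following.

(A1) *The entropy inequality.* If $f$ is bounded below, then $\int f\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^fd\nu$.

(A2) *Harris' theorem* ([14], [6]). Let $P$ have invariant probability measure $\pi$. Let $F\ge0$ be finite, with $PF\le\lambda F+a$ for some $\lambda<1$. Suppose $P(\psi,\cdot)\ge\delta Q$ on $\{F\le v\}$, where $Q$ is a probability measure, $\delta>0$ and $v>2a/(1-\lambda)$. Then $\|P^k(\psi,\cdot)-\pi\|\le C\gamma^k(1+F(\psi))$, where $C<\infty$ and $\gamma<1$ depend only on $\lambda$, $a$, $v$ and $\delta$.

(A3) *Morrey's inequality.* Let $\Omega$ be a compact convex subset of $\mathbb R^l$ with nonempty interior, and let $p>l$. Then $\sup_\Omega|f|^p\le C(\Omega,p)\int_\Omega(|f|^p+|\nabla f|^p)$ for every continuously differentiable $f$.

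(A4) *Gaussian channel coding* [16]. Consider $\lceil e^{Rd}\rceil$ equally likely words in $\mathbb R^d$, each of squared length at most $d$, observed with $N(0,\sigma^2I)$ noise. If $R<\frac12\log(1+\sigma^{-2})$, the words can be chosen so that the decoding error probability is exponentially small in $d$. If $R>\frac12\log(1+\sigma^{-2})$, the probability of correct decoding tends to 0 for every choice of words and decoder.
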